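\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^1}
\newcommand{\Jf}{\mathcal{J}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Sel}{\mathcal{D}}
\newcommand{\If}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A Short Proof of Route Stability and Quadratic Regret\\ for Zermelo Navigation with a Reduced Flow Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that steers by an approximate model of a current follows a suboptimal route and loses time. Hu, Kong, and Yang proved that, near a unique and regular optimal route, the planned route is a $C^1$ function of the model and the lost time is quadratic in the model error, whether the vehicle keeps to the route or follows the planned feedback. We give a shorter proof of their theorem. An optimal trajectory is determined by its arrival point and its duration, and these solve one equation in the plane. The implicit function theorem for that equation yields both the route and the feedback. A single scalar function, the extra time needed to pass through a given point, then handles global optimality and confines the executed trajectory. The proof needs no coercivity assumption on the second variation, and it gives the estimates with the $C^1$ norm of the error in place of the $C^2$ norm.
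\end{abstract}

\section{Introduction}\label{sec:intro}

A vehicle crossing an ocean current computes its fastest route from a reduced model $w$ of the true flow $v$. It can use the result in two ways. It can hold the planned route, or it can apply the planned heading wherever the true flow carries it. In both cases one wants to know how much time the error $w-v$ costs.

Hu, Kong, and Yang \cite[Theorem~3.2]{HKY} answer this question when the true optimal route is unique and nondegenerate and the value function is $C^2$ near it. For $w$ close to $v$ in $C^2$, the planned route is unique and depends $C^1$ on $w$. Both losses are quadratic in $w-v$, and the loss from holding the route is given to leading order by the second variation of the travel time.

Their proof treats the route and the feedback separately. For the route, it shoots forward from the start, inverts the shooting matrix by means of Jacobi fields and a coercive index form, and shows that local minimality persists. A compactness argument for sequences of routes, upgraded from $C^0$ to $C^1$ convergence, gives global minimality. For the feedback, it shoots backward from the target, inverts this second family on a fixed tube, and identifies the result with the value function by a second compactness argument. A Gronwall estimate and an argument in a collar of the target then keep the vehicle in the tube.

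We show that backward shooting alone suffices, and that only its local invertibility is needed. We never verify that an extremal is minimizing. A global minimizer exists, it solves the shooting equation, and the triangle inequality places it where that equation has just one solution. The triangle inequality enters through the \emph{excess} $E(x)$, the time lost in the true flow by being required to visit $x$. Small sublevel sets of $E$ contain the optimal routes of nearby models, and they also contain the executed trajectory.

The tools have a long history. The equation for the optimal heading is due to Zermelo \cite{Zermelo}, and the description of travel time as a Randers length is taken from \cite{BRS}. Shooting combined with second-order sufficient conditions is the standard way to differentiate optimal solutions in a parameter \cite{MP}. Backward characteristics, and the link between smoothness of the value and absence of conjugate points, are classical \cite{CSin,CSca}; both are used in \cite[Appendix~A]{HKY}. We take the regret identity \eqref{eq:identity} from \cite[Lemma~3.4]{HKY} and rederive it in one line. A quadratic regret bound in linear-quadratic control appears in \cite{MTR}. The excess is familiar from comparison geometry \cite{AG}, and Akian, Gaubert, and Liu \cite[Section~3]{AGL} use its sublevel sets to confine nearly optimal trajectories in a fast-marching method. Our contribution is to use the excess to reduce the whole theorem to one local equation.

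\medskip
\noindent{\bf Main results.} Theorem~\ref{thm:main} contains every conclusion of \cite[Theorem~3.2]{HKY}. It omits the two coercivity conditions assumed there, and on a $C^2$-neighborhood of $v$ it bounds the errors in terms of $\norm{w-v}_{C^1}$. The proof rests on Lemma~\ref{lem:excess}, about the excess, and Lemma~\ref{lem:shoot}, about the shooting equation. Beyond calculus, we use only existence of shortest routes, dynamic programming, the maximum principle, and differentiability of the flow of an ordinary differential equation.

Section~\ref{sec:setup} states the model and these standard facts. Section~\ref{sec:stability} contains the theorem and its proof, and Section~\ref{sec:conclusion} comments on its scope.

\section{Zermelo navigation with a reduced flow model}\label{sec:setup}

We work in the setting of \cite{HKY}. This section recalls the value function, the necessary conditions for optimality, and the quantities to be estimated.

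\subsection{Travel time and value function}

Let $\Omega\subset\R^2$ be open, bounded, and convex. The target is a closed disc $\Gamma\subset\Omega$ with radius $\rho$ and outward unit normal $n$, and the start is $x_0\in\Omega\setminus\Gamma$. Flow fields $w$ belong to $C^2=C^2(\overline\Omega;\R^2)$ and satisfy $\sup\abs w<s$, where $s$ is the speed of the vehicle through the water. A \emph{trajectory} is a solution in $\overline\Omega$ of
\[
\dot X=w(X)+su,\qquad u(t)\in\Sph .
\]
A \emph{route} is a Lipschitz curve $\gamma:[0,1]\to\overline\Omega$, taken up to reparameterization. Its travel time is
\begin{equation}\label{eq:randers}
\Jf_w(\gamma)=\int_0^1F_w(\gamma,\dot\gamma)\,\mathrm dr,\qquad
F_w(x,q)=\frac{\sqrt{(w\cdot q)^2+(s^2-\abs w^2)\abs q^2}-w\cdot q}{s^2-\abs w^2}.
\end{equation}
Here $F_w(x,\cdot)$ is the gauge of the disc with center $w(x)$ and radius $s$. Trajectories are therefore the same as routes parameterized with unit $F_w$-speed.

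Let $d_w(x,y)$ be the least travel time from $x$ to $y$, and let $V_w(x)$ be the least travel time from $x$ to $\Gamma$. Both minima are attained, since $F_w$ is continuous, convex in $q$, and comparable to $\abs q$ \cite{Cesari}. Both functions are Lipschitz, since $\Omega$ is convex.

By dynamic programming \cite{BCD}, a trajectory ending in $\Gamma$ is optimal if and only if $V_w$ decreases along it at unit rate. Moreover, wherever $V_w$ is differentiable in $\Omega\setminus\Gamma$,
\begin{equation}\label{eq:hj}
s\abs{\nabla V_w}-w\cdot\nabla V_w=1 .
\end{equation}
At such points the optimal feedback is $\pi_w=-\nabla V_w/\abs{\nabla V_w}$, and \eqref{eq:hj} gives, for every $u\in\Sph$,
\begin{equation}\label{eq:identity}
1+\nabla V_w\cdot(w+su)=s\abs{\nabla V_w}\,(1-u\cdot\pi_w)=\tfrac s2\abs{\nabla V_w}\,\abs{u-\pi_w}^2 .
\end{equation}
In particular, where $V_w$ is $C^1$, it decreases at unit rate exactly when the heading is $\pi_w$.

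\subsection{Necessary conditions and backward shooting}

Let $(X,u)$ be an optimal trajectory that stays in the open set $\Omega$ and arrives at $z\in\partial\Gamma$ at time $T>0$. The maximum principle \cite{PBGM} provides a nowhere vanishing solution of $\dot p=-Dw(X)^\top p$ such that $u=p/\abs p$ almost everywhere and $p(T)$ is normal to $\partial\Gamma$. Thus we may take $u$ continuous, and $u(T)=\pm n(z)$. The sign is negative, because $X$ arrives from outside $\Gamma$ and $(w+sn)\cdot n>0$. Differentiating $p/\abs p$ gives Zermelo's equations
\begin{equation}\label{eq:zermelo}
\dot X=w(X)+su,\qquad \dot u=-Dw(X)^\top u+\bigl(u\cdot Dw(X)u\bigr)u .
\end{equation}
Write $(Z,\Theta)(w,z,t)$ for the value at time $-t$ of the solution of \eqref{eq:zermelo} that equals $(z,-n(z))$ at time $0$. Every optimal trajectory in $\Omega$ then has the form
\begin{equation}\label{eq:pmp}
(X,u)(t)=(Z,\Theta)(w,z,T-t),\qquad 0\le t\le T .
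\end{equation}

The right side of \eqref{eq:zermelo} is a $C^1$ function of $(w,X,u)\in C^2\times\Omega\times\R^2$. A $C^1$ vector field on an open subset of a Banach space has a $C^1$ flow with open domain \cite[Chapter~XIV]{Lang}. Treating $w$ as a constant state variable, we see that $(Z,\Theta)$ is $C^1$ on an open subset of $C^2\times\partial\Gamma\times\R$. Its $w$-derivative in a direction $\beta$ solves the linearization of \eqref{eq:zermelo} with zero initial value and with a forcing term that involves only $\beta(Z)$ and $D\beta(Z)$. Hence, locally uniformly in $(w,z,t)$,
\begin{equation}\label{eq:forcing}
\abs{D_w(Z,\Theta)[\beta]}\le C\norm\beta_{C^1}.
\end{equation}

\subsection{Route error and regret}

From now on $v$ is the true field, $w$ is the planner's model, and $T_0=V_v(x_0)$. Let $\gamma_w$ denote a $w$-minimizing route from $x_0$ to $\Gamma$, parameterized on $[0,1]$ with constant $F_w$-speed. The route-selection error, committed-route regret, and executed-policy regret of \cite{HKY} are
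\[
\Sel(w;v)=\norm{\gamma_w-\gamma_v}_{C^0},\qquad
\Reg_{\rm route}(w;v)=\Jf_v(\gamma_w)-T_0,\qquad
\Reg_{\rm pol}(w;v)=\tau_w-T_0 ,
\]
where $\tau_w$ is the first time at which $\Gamma$ is reached by the solution of
\begin{equation}\label{eq:closed}
\dot X=v(X)+s\,\pi_w(X),\qquad X(0)=x_0 .
\end{equation}

Let $\mathcal A$ be the set of $C^1$ curves in $\Omega$ from $x_0$ to $\partial\Gamma$ with nonvanishing velocity. It is a smooth submanifold of $C^1([0,1];\R^2)$. The functional $\Jf_v$ is $C^2$ on $\mathcal A$, because $F_v$ is $C^2$ for $q\ne0$. If $\gamma_v$ lies in $\Omega$, then it belongs to $\mathcal A$ by \eqref{eq:pmp} and is a critical point of $\Jf_v$. The Hessian of $\Jf_v$ at $\gamma_v$ is therefore independent of the chart. We denote it by $\If_v$. This is the length index form of \cite{HKY}, with its endpoint-curvature term, evaluated on $C^1$ variations.

\section{Stability of the route and the feedback}\label{sec:stability}

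We state the theorem, prove two lemmas, and then deduce the theorem from them. Constants $C$ may change from line to line but do not depend on $w$.

\begin{assumption}\label{as:regular}
The true field satisfies the following conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $v\in C^2$ and $\sup\abs v\le s-c_0$ for some $c_0>0$.
\item The minimizing route $\gamma_v$ is unique, and its image $K$ lies in $\Omega$. Near $K$, the value $V_v$ is $C^2$ outside $\Gamma$, one-sidedly up to $\partial\Gamma$.
\end{enumerate}
\end{assumption}

These conditions are part of \cite[Assumption~3.1]{HKY}, which also requires transversal arrival and coercivity of the energy and length index forms. We use the regularity in (A2) in the following form: there are an open set $N$ with $K\subset N\subset\Omega$ and a function $W\in C^2(N)$ equal to $V_v$ on $N\setminus\Gamma$. Near the endpoint of $\gamma_v$, such an extension is given in polar coordinates by the usual reflection $W(\rho-a,\theta)=6V_v(\rho+a,\theta)-8V_v(\rho+2a,\theta)+3V_v(\rho+3a,\theta)$ for small $a\ge0$.

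\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:regular} hold. For all $w$ in some $C^2$-neighborhood $\U$ of $v$, the minimizing route $\gamma_w$ is unique, and \eqref{eq:closed} has a unique solution up to its arrival in $\Gamma$. The map $w\mapsto\gamma_w$ is $C^1$ from $\U$ to $C^1([0,1];\R^2)$, and
\begin{gather}
\Sel(w;v)\le\norm{\gamma_w-\gamma_v}_{C^1}\le C\norm{w-v}_{C^1},\label{eq:linear}\\
0\le\Reg_{\rm route}(w;v)\le C\norm{w-v}_{C^1}^2,\qquad
0\le\Reg_{\rm pol}(w;v)\le C\norm{w-v}_{C^1}^2 .\label{eq:quadratic}
\end{gather}
For each $\beta\in C^2$, as $\eta\to0$,
\begin{equation}\label{eq:expansion}
\Reg_{\rm route}(v+\eta\beta;v)=\tfrac12\eta^2\,\If_v(\xi_\beta,\xi_\beta)+o(\eta^2),
\qquad \xi_\beta=\frac{\mathrm d}{\mathrm d\eta}\Big|_{\eta=0}\gamma_{v+\eta\beta}.
\end{equation}
\end{theorem}

Since $\norm\cdot_{C^1}\le\norm\cdot_{C^2}$, the bounds of \cite[Theorem~3.2]{HKY} follow. All global information in the proof comes from the excess
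\[
E(x)=d_v(x_0,x)+V_v(x)-T_0,\qquad x\in\overline\Omega ,
\]
which is continuous and, by the triangle inequality, nonnegative.

\begin{lemma}\label{lem:excess}
Under Assumption~\ref{as:regular}:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $E$ vanishes exactly on $K$, and every open set $O\supset K$ contains $\{E\le\delta\}$ for some $\delta>0$.
\item If $\eps=\norm{w-v}_{C^0}\le c_0/2$, then $\abs{V_w-V_v}\le C\eps$ on $\overline\Omega$, and $E\le E(x)+C\eps$ along every $w$-minimizing route from a point $x$ to $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $E(x)=0$ if and only if some $v$-minimizing route from $x_0$ to $\Gamma$ passes through $x$. By uniqueness, this means $x\in K$. Hence $E$ is bounded away from zero on the compact set $\overline\Omega\setminus O$.

(b) The formula for $F_w$ in \eqref{eq:randers} is smooth in the vector $w(x)$ and positively homogeneous in $q$, so $\abs{F_w-F_v}\le C\eps\abs q$. Both gauges lie between $\abs q/(2s)$ and $2\abs q/c_0$. Comparison with a segment shows that minimizing routes of either field have Euclidean length at most $4s\operatorname{diam}(\Omega)/c_0$. Thus $\abs{\Jf_w-\Jf_v}\le C\eps$ on all these routes, which gives $\abs{V_w-V_v}\le C\eps$.

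Let $\sigma$ be a $w$-minimizing route from $x$ to $\Gamma$. By the preceding bounds, $\Jf_v(\sigma)\le V_v(x)+C\eps$. Splitting $\sigma$ at any of its points $y$ gives
\[
E(y)\le d_v(x_0,x)+d_v(x,y)+V_v(y)-T_0\le d_v(x_0,x)+\Jf_v(\sigma)-T_0\le E(x)+C\eps. \qedhere
\]
\end{proof}

By \eqref{eq:pmp}, the arrival point $z$ and the duration $T$ of an optimal trajectory in $\Omega$ starting at $x$ satisfy
\begin{equation}\label{eq:shoot}
Z(w,z,T)=x .
\end{equation}
We solve this equation with both $w$ and $x$ as parameters, so as to obtain the route and the feedback together.

\begin{lemma}\label{lem:shoot}
Let Assumption~\ref{as:regular} hold and let $y\in K$. There are open balls $\U_y\subset C^2$ about $v$ and $B_y\subset\Omega$ about $y$, and a $C^1$ map $(z,T):\U_y\times B_y\to\partial\Gamma\times\R$ with $\abs{D_w(z,T)[\beta]}\le C\norm\beta_{C^1}$, such that for $w\in\U_y$ and $x\in B_y\setminus\Gamma$:
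\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item the $w$-optimal trajectory from $x$ is unique, and it is given by \eqref{eq:pmp} with $(z,T)=(z,T)(w,x)$;
\item $V_w$ and $\pi_w$ are $C^1$ on $B_y\setminus\Gamma$, and $\abs{\pi_w(x)-\pi_v(x)}\le C\norm{w-v}_{C^1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Invertibility at $w=v$.} By \eqref{eq:hj} and continuity, $\abs{\nabla W}\ge1/(2s)$ on $K$, so we may shrink $N$ until $\nabla W\ne0$ on it. Then $f=v-s\nabla W/\abs{\nabla W}$ is a $C^1$ vector field on $N$, equal to $v+s\pi_v$ outside $\Gamma$. Let $\varphi_t$ be its local flow. Since $W$ vanishes on $\partial\Gamma\cap N$ and is positive outside $\Gamma$,
\[
f\cdot n=v\cdot n-s<0\qquad\text{on }\partial\Gamma\cap N .
\]
A backward orbit from a point $z\in\partial\Gamma\cap N$ therefore leaves $\Gamma$ at once and never returns. Traversed forward, it is an optimal trajectory, because $V_v$ decreases along it at unit rate by \eqref{eq:identity}. Hence \eqref{eq:pmp} gives
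\[
Z(v,z,t)=\varphi_{-t}(z)\qquad\text{whenever $t\ge0$ and the right side is defined.}
\]
Again by \eqref{eq:identity}, the optimal trajectory from $x_0$ is an orbit of $f$. So the right side is defined for all $t\in[0,T_0]$ when $z$ equals $z_0=\gamma_v(1)$, and hence also when $z$ is near $z_0$. For these $t$, the derivative of $Z(v,\cdot,\cdot)$ at $(z_0,t)$ is
\[
(z',t')\longmapsto D\varphi_{-t}(z_0)\bigl(z'-t'f(z_0)\bigr),\qquad z'\perp n(z_0),\quad t'\in\R .
\]
It is invertible, because $D\varphi_{-t}(z_0)$ is invertible and $f(z_0)\cdot n(z_0)\ne0$.

\emph{Identification of the minimizer.} We have $y=Z(v,z_0,V_v(y))$. The implicit function theorem gives an open arc $A\ni z_0$ of $\partial\Gamma$, an open interval $I\ni V_v(y)$, and balls $\U_y,B_y$ such that, for $(w,x)\in\U_y\times B_y$, equation \eqref{eq:shoot} has exactly one solution $(z,T)(w,x)$ in $A\times I$. This solution is $C^1$. Differentiating \eqref{eq:shoot} and using \eqref{eq:forcing} gives the stated bound on $D_w(z,T)$ when the balls are small.

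Apply Lemma~\ref{lem:excess} with the open set $O=\Omega\setminus(\partial\Gamma\setminus A)$, which contains $K$ because $K$ meets $\Gamma$ only at $z_0$. Since $E(y)=0$, we can shrink the balls so that every $w$-optimal trajectory from $x\in B_y\setminus\Gamma$ stays in $O$ and has duration $V_w(x)\in I$. Such a trajectory lies in $\Omega$ and ends on $A$. Its arrival point and duration thus solve \eqref{eq:shoot} in $A\times I$, so they equal $(z,T)(w,x)$. As an optimal trajectory exists, (a) follows.

\emph{The feedback.} By (a), $V_w=T(w,\cdot)$ is $C^1$ on $B_y\setminus\Gamma$. By \eqref{eq:identity}, $\pi_w(x)$ is then the initial heading of the optimal trajectory:
\[
\pi_w(x)=\Theta\bigl(w,z(w,x),T(w,x)\bigr).
\]
The right side is $C^1$ in $(w,x)$. On small enough balls, \eqref{eq:forcing} and the chain rule bound its $w$-derivative in the direction $\beta$ by $C\norm\beta_{C^1}$. Integration along the segment from $v$ to $w$ proves (b).
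\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cover $K$ by finitely many balls $B_y$ from Lemma~\ref{lem:shoot}, including $B_{x_0}$, and let $O$ be their union. Let $\U$ be a ball about $v$ contained in all the corresponding $\U_y$. We shrink $\U$ as needed.

\emph{The route.} By Lemma~\ref{lem:shoot}(a), $\gamma_w$ is unique. With $(z_w,T_w)=(z,T)(w,x_0)$,
\[
\gamma_w(r)=Z\bigl(w,z_w,(1-r)T_w\bigr),\qquad
\dot\gamma_w(r)=T_w\Bigl[w(\gamma_w(r))+s\,\Theta\bigl(w,z_w,(1-r)T_w\bigr)\Bigr].
\]
Both expressions are $C^1$ in $(w,r)$, and $r$ ranges over a compact interval. Hence $w\mapsto\gamma_w$ is a $C^1$ map into $\mathcal A\subset C^1([0,1];\R^2)$. By \eqref{eq:forcing} and the chain rule, its derivative in the direction $\beta$ has norm at most $C\norm\beta_{C^1}$. Integration from $v$ to $w$ gives \eqref{eq:linear}.

\emph{The committed-route regret.} Choose a chart of $\mathcal A$ centered at $\gamma_v$ whose differential there is the identity on the tangent space, and let $h_w$ be the coordinate of $\gamma_w$. Then $\norm{h_w}_{C^1}\le C\norm{w-v}_{C^1}$ and $h_{v+\eta\beta}=\eta\xi_\beta+o(\eta)$. Taylor's formula at the minimizer $\gamma_v$ reads
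\[
0\le\Reg_{\rm route}(w;v)=\tfrac12\If_v(h_w,h_w)+o\bigl(\norm{h_w}_{C^1}^2\bigr).
\]
This proves the first bound in \eqref{eq:quadratic} and the expansion \eqref{eq:expansion}.

\emph{The executed-policy regret.} By Lemma~\ref{lem:shoot}(b), the right side of \eqref{eq:closed} is $C^1$ on the open set $O\setminus\Gamma$. Let $X:[0,\tau)\to O\setminus\Gamma$ be the unique maximal solution in that set. Equation \eqref{eq:hj} gives $\abs{\nabla V_v}\le1/c_0$, so \eqref{eq:identity} and Lemma~\ref{lem:shoot}(b) yield
\[
1+\frac{\mathrm d}{\mathrm dt}V_v(X)=\tfrac s2\abs{\nabla V_v(X)}\,\abs{\pi_w(X)-\pi_v(X)}^2\le\kappa,
\qquad \kappa:=C\norm{w-v}_{C^1}^2 .
\]
Since $X$ is a trajectory of the true field, $d_v(x_0,X(t))\le t$. Integrating the last display therefore gives
\begin{equation}\label{eq:confine}
0\le E(X(t))\le t+V_v(X(t))-T_0\le\kappa t,\qquad 0\le t<\tau .
\end{equation}
By Lemma~\ref{lem:excess}(a), there is $\delta>0$ with $\{E\le\delta\}\subset O$. Shrink $\U$ so that $\kappa\le\min\{1/2,\delta/(2T_0)\}$. As $V_v\ge0$, the last inequality in \eqref{eq:confine} forces $\tau\le2T_0$. Then \eqref{eq:confine} keeps $X$ in the compact set $\{E\le\delta\}$. The speed of $X$ is bounded, so $X$ has a limit $X(\tau)\in O$, and maximality forces $X(\tau)\in\Gamma$. Thus $\tau=\tau_w$. Letting $t\to\tau$ in \eqref{eq:confine} gives
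\[
0\le\Reg_{\rm pol}(w;v)=\tau-T_0\le2T_0\kappa ,
\]
which is the second bound in \eqref{eq:quadratic}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Each half of (A2) does one job in the proof. Smoothness of the true value function turns backward shooting into the flow of a planar vector field, which makes \eqref{eq:shoot} nondegenerate. Uniqueness of the true route makes the sublevel sets of the excess shrink to that route, which confines both the planned and the executed trajectories. The second variation appears only as a Taylor coefficient.

For a model error of amplitude $a$ and large wavenumber $k$, the regret bounds \eqref{eq:quadratic} are of order $a^2k^2$, compared with $a^2k^4$ for the $C^2$ norm. The model must still be close to $v$ in $C^2$. The argument also relies on global minimality, so it does not address the persistence of merely local minimizers, which \cite{HKY} uses for its separate results on route switching.

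\end{document}
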